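# Convex roofs that need no metric envelope on quantum state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance $d$ on the extreme points of a convex set extends to the whole set as the $p$-th root $d_{*p}$ of the convex roof of $d^p$. When this extension violates the triangle inequality, it is replaced by its metric envelope. We ask which ground distances make that step unnecessary. On the Bloch ball we answer for every $p\in[1,\infty)$ and every real-analytic Riemannian metric on the sphere. The extension is a distance if and only if $p\geq 2$ and the metric either comes from an Euler top or is a metric of revolution satisfying an explicit concavity condition. It then has a dynamical formula in which $p$ does not appear. In particular, every Nielsen complexity metric of a qubit yields a true Wasserstein distance for all $p\geq2$, while a generic metric does not.

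At order one we answer for all continuous ground distances and all finite dimensions. For a qubit, $d_{*1}$ is a distance exactly when $d$ comes from a norm. In dimension three or more, it never is.

**Key words.** convex roof, metric envelope, folded Wasserstein distance, quantum optimal transport, Euler top

**AMS subject classifications.** 49Q22, 81P16, 53C22, 52A20

## Introduction

Borsoni [6] describes optimal transport as a way of extending a distance $d$ from the extreme points of a convex set to the whole set. The convex roof of $d^p$ gives the *folded Kantorovich* semi-distance $d_{*p}$, and minimizing over chains of intermediate points gives its metric envelope, the *folded Wasserstein* pseudo-distance $D_p$. On a simplex the second step changes nothing. On quantum states, where $d_{*p}$ is the separable transport cost of Beatty and Stilck França [2] (see also [15]), it may matter. The case $d_{*p}=D_p$ is the most useful one, since a single convex minimization then defines a distance that extends $d$.

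This equality has so far been studied for particular ground distances. For the Frobenius distance and $p=2$, it was obtained for qubits by Tóth and Pitrik [16] and in every dimension by Miller [12]. The squared Bures distance is also shown in [16] to be a convex roof. These ground distances are unitarily invariant, whereas the construction of [2] was designed to accommodate anisotropic ones, such as Nielsen's complexity metrics [13].

Here we treat the ground distance as the unknown: *which geometries on the extreme points need no metric envelope?*

For Riemannian metrics on the Bloch sphere, the answer involves classical mechanics. A free rigid body, or Euler top, induces a metric on the sphere, known as the Poisson sphere [5]. These are also the complexity metrics of a single qubit [7]. We show that each of them gives $d_{*p}=D_p$ for all $p\geq2$, however anisotropic it is. So does an infinite-dimensional family of metrics of revolution. Among real-analytic metrics there are no other examples, and none at all for $p<2$ (Theorem 1.4).

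Both directions rest on pairs of geodesics that remain mirror images of each other. For a top, the mirror moves and is in general not a symmetry of the metric. Such pairs carry affine subsolutions of the Hamilton–Jacobi equation, which certify their optimality. Using subsolutions in this way is classical [3], [17, Chapter 7], and ours play the role of Miller's interpolating operators [12]. Conversely, the triangle inequality produces pairs of geodesics linked by an analytic identity. Poincaré recurrence forces enough of them to be mirror images, and this leads to differential equations for the metric that we solve.

At order one, no regularity beyond continuity is needed. We show that in dimension at least three, no ground distance makes $d_{*1}$ a distance (Theorem 1.5). This settles, for $p=1$ and all continuous ground distances, the triangle inequality left open in [2]. The closest negative results are those of Miller [11] and of Gao, Ji and Yu [9]. They concern a fixed Hermitian cost minimized over all bipartite couplings, and do not cover convex roofs of arbitrary distances. A different transport theory for complexity geometry, based on a deformed noncommutative calculus, is developed in [1].

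We do not classify the individual non-analytic metrics, nor the ground distances in dimension at least three when $p>1$.

**Structure of the article.** Section 1 contains the definitions and the two theorems. Section 2 develops the geometry of mirror geodesics and ends with the proof of Theorem 1.4. Section 3 proves Theorem 1.5, and Section 4 gives examples.

**Terminology.** *Subadditive* means satisfying the triangle inequality. Geodesics have constant speed. For $p>1$, we write $q=p/(p-1)$.

## 1. Convex roofs and ground geometries

Let $\mathfrak S_n$ be the set of density matrices on $\mathbb C^n$, and $\mathbf P_n$ the set of its extreme points, the rank-one projectors $P_\psi$.

**Definition 1.1** ([2, 6]). Let $d$ be a continuous distance on $\mathbf P_n$. A *plan* between $x,y\in\mathfrak S_n$ is a finite family $(w_j,z_j,z_j')$ with $w_j\geq0$, $z_j,z'_j\in\mathbf P_n$, $\sum w_jz_j=x$ and $\sum w_jz_j'=y$. For $p\in[1,\infty)$, set
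$$d_{*p}(x,y)^p=\inf_{\text{plans}}\ \sum_j w_j\,d(z_j,z_j')^p .$$
The largest pseudo-distance below $d_{*p}$ is denoted by $D_p$.

We use the following facts from [6, Sections 2 and 3]. The infimum is attained by a plan with at most $2n^2-1$ terms. The function $d_{*p}^p$ is jointly convex and continuous. The function $d_{*p}$ extends $d$ and separates points, so it is a distance if and only if it is subadditive, if and only if it equals $D_p$.

We identify $\mathfrak S_2$ with the closed unit ball $B\subset\mathbb R^3$ and $\mathbf P_2$ with the unit sphere $S$. Using the Euclidean scalar product, we write a covector at $z\in S$ as a vector $m\perp z$. The differential at $z$ of the linear function defined by $\xi\in\mathbb R^3$ is then
$$\xi^z=\xi-(\xi\cdot z)z .$$
Given a Riemannian metric $g$ on $S$, we take for $d$ its geodesic distance. We write $|u|_g$ for the norm of a vector, $gu$ for the associated covector and $|m|_*$ for the dual norm. Finally, we set $|\nabla\xi|(z)=|\xi^z|_*$.

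Each of the two families below comes with an extension $F(\cdot,\xi)$ of $|\nabla \xi|$ from $S$ to $B$.

**Definition 1.2** (Top metrics). We call $g$ a *top metric* if there is a positive definite symmetric matrix $A$ such that $|m|_*=|z\times m|_A$, where $|L|_A^2=L\cdot AL$. We then set
$$F(x,\xi)^2=|x\times\xi|_A^2+(1-|x|^2)\max_{|e|=1}|e\times\xi|_A^2. \tag{1.1}$$

**Definition 1.3** (Metrics of revolution). We call $g$ a *metric of revolution* if it is invariant under the reflections in all planes containing some fixed axis through the origin. Given $\xi$, choose such a *meridian plane* containing $\xi$, with unit normal $e$, and set
$$F(x,\xi)=|\nabla\xi|(z),\qquad z\in S\cap(x+\mathbb Re). \tag{1.2}$$
By symmetry, this does not depend on the choices made. We call $g$ *$p$-admissible* if $F(\cdot,\xi)^q$ is concave on $B$ for every $\xi$.

A $p$-admissible metric is $r$-admissible for every $r\geq p$.

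We regard $F$ as a dual Finsler norm on $B$. Thus $\delta_F(x,y)$ denotes the infimum of the $\Lambda\geq0$ for which there is a Lipschitz path $(x_t)_{0\leq t\leq1}$ in $B$ from $x$ to $y$ such that, for almost every $t$,
$$\xi\cdot\dot x_t\leq\Lambda\,F(x_t,\xi)\qquad\text{for all }\xi\in\mathbb R^3. \tag{1.3}$$
Concatenating paths shows that $\delta_F$ is subadditive.

**Theorem 1.4.** *Let $g$ be a real-analytic Riemannian metric on $S$ and let $p\in[1,\infty)$. Then $d_{*p}$ is a distance on $B$ if and only if $p\geq2$ and one of the following holds:*

*(i) $g$ is a top metric;*

*(ii) $g$ is a $p$-admissible metric of revolution.*

*In these cases $d_{*p}=D_p=\delta_F$, with $F$ given by (1.1) and (1.2) respectively.*

**Theorem 1.5.** *Let $d$ be any continuous distance on $\mathbf P_n$. If $n=2$, then $d_{*1}$ is a distance if and only if $d(P,Q)=\|P-Q\|$ for some norm on traceless Hermitian matrices. If $n\geq3$, then $d_{*1}$ is not a distance.*

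## 2. Developments on mirror geodesics and proof of Theorem 1.4

In Subsections 2.1 and 2.2, we assume $p>1$. A *trajectory* is a curve $(z,m)$ in $T^*S$ such that $z$ is a geodesic and $m=|\dot z|_g^{p-2}g\dot z$. Trajectories form the flow of the Hamiltonian $|m|_*^q/q$, and this flow is continuous on all of $T^*S$. At speed $s$, we have $m\cdot\dot z=|m|_*^q=s^p$.

Two points $(z_\pm,m_\pm)$ of $T^*S$ are *mirror images* if they are exchanged by the reflection in some plane through the origin. When $z_+\neq z_-$, this is equivalent to the existence of a vector $\xi$ such that
$$m_\pm=\xi^{z_\pm},\qquad \xi\cdot(z_+-z_-)=0. \tag{2.1}$$
This *common covector* is unique and depends smoothly on the pair, since
$$\xi=m_++\frac{m_+\cdot z_-}{1-z_+\cdot z_-}\,z_+ .$$

### 2.1. A sufficient condition for subadditivity

Our first proposition reduces the triangle inequality to a property of the geodesic flow. It holds for any smooth metric.

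**Proposition 2.1.** *Let $F:B\times\mathbb R^3\to\mathbb R_+$ satisfy the following conditions.*

*(a) For every $\xi$, the function $F(\cdot,\xi)^q$ is concave on $B$ and equals $|\nabla\xi|^q$ on $S$.*

*(b) For every $\zeta\neq0$, there is a unit vector $e\perp\zeta$ with the following property. For each chord $[z_+,z_-]$ of $S$ parallel to $e$, the trajectories through $(z_\pm,\zeta^{z_\pm})$ at time $0$ have equal speeds and are mirror images at all times. Whenever $z_+(t)\neq z_-(t)$, their common covector $\xi_t$ makes $F(\cdot,\xi_t)$ constant on $[z_+(t),z_-(t)]$.*

*Then $d_{*p}=\delta_F$.*

*Proof.* • We first show $\delta_F\leq d_{*p}$. Take an optimal plan between $x$ and $y$, join $z_j$ to $z_j'$ by a minimizing geodesic $\gamma_j$, and set $x_t=\sum w_j\gamma_j(t)$. Hölder's inequality and (a) give
$$\xi\cdot\dot x_t\leq d_{*p}(x,y)\Big(\sum_j w_jF(\gamma_j(t),\xi)^q\Big)^{1/q}\leq d_{*p}(x,y)\,F(x_t,\xi).$$

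• Fix an interior point $x\in B$, a vector $\zeta\ne0$, and $e$ as in (b). We look for a mirror pair that starts with barycenter $x$, ends with covector $\zeta$, and has no collision in between.

Write $y\in B$ as $wz_++(1-w)z_-$, where $z_\pm$ are the ends of the chord through $y$ parallel to $e$. Using the trajectories of (b), set
$$\Psi_t(y)=wz_+(t)+(1-w)z_-(t),\qquad -1\leq t\leq0 .$$
This map is continuous, including at degenerate chords, where the two trajectories coincide. Moreover $\Psi_0=\mathrm{id}$ and $\Psi_t(S)\subset S$. For interior $y$, we have $\Psi_t(y)\in S$ exactly when $z_+(t)=z_-(t)$. The set
$$\Omega=\{(t,y)\in[-1,0]\times B:\ |\Psi_\tau(y)|<1\text{ for all }\tau\in[t,0]\}$$
is bounded and relatively open in $[-1,0]\times\mathbb R^3$.

We claim that $\Psi$ maps $\overline\Omega\setminus\Omega$ into $S$. Otherwise there is $(t,y)\in\overline\Omega$, with $y$ interior, whose pair collides at a time $\tau\in(t,0)$. The trajectories are distinct, so $m_+(\tau)\neq m_-(\tau)$. For times near $\tau$ and points near $y$, the mirror property lets us write $z_+-z_-=k\,(m_+-m_-)$ with $k$ continuous. Since $\dot z_+(\tau)\neq\dot z_-(\tau)$, the function $k$ changes sign at $\tau$. Hence all nearby pairs also collide near time $\tau$, which contradicts $(t,y)\in\overline\Omega$.

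By homotopy invariance of the Brouwer degree on varying domains [10, Chapter 2], the degree of $\Psi_t$ at $x$ on the slice $\Omega_t$ is independent of $t$. It equals $1$ at $t=0$. There is therefore $y\in\Omega_{-1}$ with $\Psi_{-1}(y)=x$.

• We now show that this pair is optimal. Let $s$ be its speed, which is positive because $\zeta^{z_\pm}\neq0$. Set $x_t=\Psi_t(y)$ and $G_t=F(\cdot,\xi_t)^q/q$.

Let $\eta$ be a supergradient of $G_t$ at the interior point $x_t$. As $G_t$ is constant on the chord, $\eta$ is orthogonal to $z_+-z_-$ and is also a supergradient at $z_+$. Hence $\eta^{z_+}$ is the differential of $G_t|_S$ at $z_+$. Differentiating $m_+=\xi_t^{z_+}$ and using Hamilton's equations shows that this differential equals $-(\dot\xi_t)^{z_+}$. Differentiating (2.1) gives
$$\dot\xi_t\cdot(z_+-z_-)=-s^p+s^p=0 .$$
Thus $\eta+\dot\xi_t$ is parallel to $z_+$ and orthogonal to $z_+-z_-$, so it vanishes.

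Let $(x'_t)_{-1\leq t\leq0}$ be any path from $x$ to a point $y'$ that satisfies (1.3). We have $G_t(x_t)=s^p/q$ and $\xi_t\cdot\dot x_t=s^p$. The supergradient inequality and Young's inequality give
$$\frac{\mathrm d}{\mathrm dt}\,\xi_t\cdot(x_t'-x_t)\leq G_t(x_t)-G_t(x_t')+\frac{\Lambda^p}p+G_t(x_t')-s^p=\frac{\Lambda^p-s^p}{p}.$$
The pair itself is a plan showing $d_{*p}(x,y)\leq s$. Integrating, we obtain for all $y'\in B$
$$\zeta\cdot y'-\tfrac1p\delta_F(x,y')^p\leq\zeta\cdot y-\tfrac1p d_{*p}(x,y)^p .$$

• The right-hand side is at most $\Phi^*(\zeta)$, where $\Phi^*$ is the Legendre transform of the continuous convex function $\Phi=d_{*p}(x,\cdot)^p/p$ on $B$. Since $\zeta\neq0$ was arbitrary, the Fenchel–Moreau theorem gives $d_{*p}(x,\cdot)\leq\delta_F(x,\cdot)$.

If $x\in S$, take interior points $x_i\to x$ and pass to the limit in
$$d_{*p}(x_i,y')\leq\delta_F(x_i,y')\leq d_{*p}(x_i,x)+\delta_F(x,y'). \qquad\square$$

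For metrics of revolution the mirror is fixed. For tops, we must find how it moves.

**Proposition 2.2.** *Conditions (a) and (b) hold for $p$-admissible metrics of revolution, and for top metrics when $p\geq2$.*

*Proof.* • For a metric of revolution, (a) is the definition of admissibility. For (b), let $e$ be normal to a meridian plane containing $\zeta$. The reflection in this plane is an isometry that exchanges the two trajectories. By (2.1), $\xi_t$ stays in the plane, so (1.2) is constant on the chord.

• Let $g$ be a top metric and set $N(\xi)=\max_{|e|=1}|e\times\xi|_A$. Then
$$F(x,\xi)^2=N(\xi)^2-\big(N(\xi)^2|x|^2-|x\times\xi|_A^2\big).$$
The bracket is a nonnegative quadratic form in $x$, so $F^2$ is concave. As $q\leq2$, condition (a) follows.

Moreover, $F(\cdot,\xi)$ is constant in each direction $e$ that attains $N(\xi)$. For $\xi\neq0$, diagonalizing the form $A$ on $\xi^\perp$ describes these directions. They are the unit vectors $e\perp\xi$ such that, for a nonzero $W$ parallel to $e\times\xi$,
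$$e\cdot AW=0,\qquad W\cdot AW-(e\cdot Ae)|W|^2\geq0. \tag{2.2}$$
Choose such an $e$ for $\zeta$.

Trajectories of equal speeds depend on $p$ only through a common rescaling, so we may work with the usual geodesic flow. With $L=z\times m$, it reads
$$\dot z=AL\times z,\qquad\dot m=AL\times m,\qquad\dot L=AL\times L .$$
It conserves $|L|$ and the speed $|L|_A$. Write $L_\pm=M\pm W$. At time $0$, the vector $2M=(z_++z_-)\times\zeta$ is parallel to $e$, and $2W=(z_+-z_-)\times\zeta$ is parallel to $e\times\zeta$. Hence
$$e\cdot W=0,\qquad e\times M=0,\qquad e\cdot AW=0. \tag{2.3}$$
In particular $M\cdot AW=0$, so the two speeds are indeed equal.

We have
$$\dot M=AM\times M+AW\times W,\qquad \dot W=AM\times W+AW\times M.$$
Let $e$ evolve by $\dot e=AM\times e$. Then
$$\begin{aligned}
(e\cdot W)^{\textstyle\cdot}&=-AW\cdot(e\times M),\\
(e\times M)^{\textstyle\cdot}&=AM\times(e\times M)+(e\cdot W)AW-(e\cdot AW)W,\\
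(e\cdot AW)^{\textstyle\cdot}&=\det(AM,e,AW)+\det(Ae,AM,W)+\det(Ae,AW,M).
\end{aligned}$$
The last expression is linear in $M$ and vanishes for $M=e$, so it is a linear function of $e\times M$. The quantities in (2.3) therefore solve a homogeneous linear system, and (2.3) holds at all times.

Let $\sigma=I-2ee^T$, and let $\hat v$ be the matrix of $v\times\cdot$. Since $AW\perp e$, the matrices $\sigma$ and $\widehat{AW}$ anticommute. Thus
$$\dot\sigma=\widehat{AM}\,\sigma-\sigma\,\widehat{AM}=\widehat{AL_-}\,\sigma-\sigma\,\widehat{AL_+}.$$
So $(\sigma z_+,\sigma m_+)$ and $(z_-,m_-)$ solve the same linear equation with the same initial value. This proves the mirror property.

When $z_+\neq z_-$, we have $\xi_t\perp e$, and $2W=(z_+-z_-)\times\xi_t$ is a nonzero multiple of $e\times\xi_t$. Only the inequality in (2.2) remains to be checked. Since $M$ is parallel to $e$, the number $e\cdot Ae$ is constant, and
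$$W\cdot AW-(e\cdot Ae)|W|^2=\tfrac12\sum_\pm\big(|L_\pm|_A^2-(e\cdot Ae)|L_\pm|^2\big).$$
The right-hand side is conserved, so the inequality persists. $\square$

### 2.2. Consequences of subadditivity

In this subsection, $g$ is real-analytic and $d_{*p}$ is subadditive.

For $o\in S$, set $R_o=d_{*p}(o,\cdot)^p$. Let $u_\pm\in T_oS$ be such that the geodesics $z_\pm(t)=\exp_o(tu_\pm)$ are minimizing on $[0,1]$ and have distinct *endpoints* $z_\pm(1)$. Write $y_t=\frac12(z_+(t)+z_-(t))$. We call $(u_+,u_-)$ a *twin pair* at $o$ if
$$R_o(y_1)=\tfrac12\big(|u_+|_g^p+|u_-|_g^p\big).$$

**Proposition 2.3.** *The endpoints of twin pairs at $o$ are dense in $S$. For each twin pair and each $t\in(0,1)$, there is $\xi_t\in\mathbb R^3$ such that the corresponding trajectories satisfy*
$$m_\pm(t)=\xi_t^{z_\pm(t)},\qquad\xi_t\cdot(z_+(t)-z_-(t))=t\Delta,\qquad\Delta=\frac{|u_+|_g^p-|u_-|_g^p}{p}. \tag{2.4}$$
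*Moreover, $p\geq2$.*

*Proof.* An optimal decomposition $y=\sum w_jz_j$ for $R_o(y)$, with $y$ interior, has at least two distinct atoms. Any two of them are the endpoints of a twin pair, since otherwise a small equal mass on both could be replaced by a cheaper decomposition. For $z\in S$, the quantity $\sum w_j|z_j-z|^2=2-2y\cdot z$ tends to $0$ as $y\to z$. This proves density.

Take a twin pair and set $D=d_{*p}(o,y_1)$. The two geodesics give $d_{*p}(o,y_t)\leq tD$ and $d_{*p}(y_t,y_1)\leq(1-t)D$. Subadditivity forces equality, so
$$R_o(y_t)=\tfrac12t^p\big(|u_+|_g^p+|u_-|_g^p\big). \tag{2.5}$$
For $0<t<1$, the points $z_\pm(t)$ are distinct and lie outside the cut locus of $o$. Let $\xi_t$ be a subgradient of $R_o/(pt^{p-1})$ at the interior point $y_t$. By (2.5), the associated affine minorant touches $d(o,\cdot)^p/(pt^{p-1})$ at both points $z_\pm(t)$. Comparing differentials and values there gives (2.4).

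Finally, $1-|y_t|=O(t^2)$ as $t\to0$, and $y_t/|y_t|=\exp_o(t\bar u+O(t^2))$ with $\bar u=\frac12(u_++u_-)$. Decomposing $y_t$ on the two points $\pm y_t/|y_t|$ gives
$$R_o(y_t)\leq t^p|\bar u|_g^p+o(t^p)+O(t^2).$$
If $p<2$, this and (2.5) contradict the strict convexity of $|\cdot|_g^p$. $\square$

When the speeds are equal, (2.4) says that twins are mirror images. The next proposition shows that there are many such twins. We will use that the minimizing vectors in a closed null subset of $T_oS$ have a nowhere dense set of endpoints. Discarding them therefore preserves density.

**Proposition 2.4.** *For almost every $o$, the endpoints of twin pairs at $o$ with $|u_+|_g=|u_-|_g$ are dense in $S$.*

*Proof.* Eliminating $\xi_t$ from (2.4) gives, with $c_\pm=|u_\pm|_g^{p-2}$,
$$(c_+g\dot z_++c_-g\dot z_-)\cdot(z_+-z_-)=(1+z_+\cdot z_-)\,t\Delta. \tag{2.6}$$
By analyticity, this holds for all $t\in\mathbb R$.

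Now regard $(u_+,u_-,c_+,c_-,\Delta)$ as free variables. The Taylor coefficients of (2.6) at $t=0$ are polynomials in them, so (2.6) defines an algebraic set. Let $Y_o\subset T_oS$ be the projection onto $u_+$ of the part where $\Delta\neq0$ and $|u_+|_g\neq|u_-|_g$. By the Tarski–Seidenberg theorem, $Y_o$ is semialgebraic, and a null semialgebraic set has null closure [4, Chapter 2]. It therefore suffices to show that $Y_o$ is null for almost every $o$.

Let $u_+\in Y_o$. The left-hand side of (2.6) is bounded, so $z_+(t)+z_-(t)\to0$ as $t\to+\infty$. Suppose that $u_+$ is recurrent, that is, $\dot z_+(t_i)\to u_+$ in $TS$ for some $t_i\to+\infty$. Then the geodesics $z_-(t_i+\cdot)$ converge to $-z_+$. Thus $u_+$ belongs to the set $\mathcal N\subset TS$ of vectors whose geodesic is sent by the antipodal map to a geodesic of a different speed.

Let $g'$ be the pull-back of $g$ by the antipodal map, and let $\Gamma$ be the difference of their Levi-Civita connections. Every $v\in\mathcal N$ satisfies $\Gamma(v,v)=0$. If $\Gamma\not\equiv0$, analyticity shows that $\mathcal N$ is null.

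If $\Gamma\equiv0$, the eigenvalues of $g'$ relative to $g$ are constant. They coincide because $S$ carries no line field, and they equal $1$ because the two metrics have the same area. Then $g'=g$ and $\mathcal N$ is empty.

By Poincaré's theorem, the non-recurrent vectors also form a null set. Fubini's theorem concludes the proof. $\square$

We now turn the mirror property into a local condition. Multiples of the round metric are top metrics, and we set them aside.

If $g$ is not conformal to the round metric, call a point *regular* when $g$ has two distinct eigenvalues there. Its *principal lines* are the eigenlines. If $|m|_*^2=h(z)|m|^2$, call a point regular when $\mathrm dh\neq0$. Its principal lines are then $\ker\mathrm dh$ and the normal line. In both cases, the regular points form an open set of full measure. A *principal reflection* of a tangent plane reverses one principal line and fixes the other.

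Let $\ell=|m|^2$, and let $X$ be the Hamiltonian vector field of $H=\frac12|m|_*^2$. A principal reflection is *compatible* at $o$ if it preserves all the polynomials $X^k\ell$, $k\geq0$, on $T_o^*S$.

**Proposition 2.5.** *For almost every $o$, the twin pairs $(u,\sigma u)$ with $\sigma$ a compatible principal reflection have dense endpoints.*

*Proof.* Twins of equal speeds are mirror images for $0<t<1$. Hence $|g\dot z_+|=|g\dot z_-|$, and $g\dot z_+-g\dot z_-$ is parallel to $z_+-z_-$. Letting $t\to0$ shows that $u_+-u_-$ is an eigenvector of $g$. In the conformal case, the first identity gives $h(z_+(t))=h(z_-(t))$, so $u_+-u_-\in\ker \mathrm dh$.

In both cases, equality of the speeds gives $u_-=\sigma u_+$ for a principal reflection $\sigma$. Differentiating $|g\dot z_+|^2=|g\dot z_-|^2$ at $t=0$ yields $X^k\ell(gu_+)=X^k\ell(\sigma gu_+)$ for all $k$. If $\sigma$ is not compatible, this confines $u_+$ to a proper algebraic subset of $T_oS$, which we discard. $\square$

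**Proposition 2.6.** *Suppose that a continuous field $\sigma$ of principal reflections is compatible on a nonempty open set. Then either $g$ is a top metric, or $g$ is a metric of revolution whose parallels are tangent, on some open set, to the line reversed by $\sigma$.*

*Proof.* We shrink the open set whenever needed. Choose coordinates $(\varphi,\theta)$ along the principal lines, with $\sigma$ reversing $\partial_\varphi$, and let $(P,Q)$ be the conjugate momenta. Then
$$\ell=\alpha P^2+\gamma Q^2,\qquad 2H=h\ell-\kappa Q^2,$$
with $\alpha,\gamma,h>0$. The function $\kappa$ vanishes identically in the conformal case, and nowhere otherwise.

• Polynomials in $(P,Q)$ that are even in $P$ can be written uniquely as polynomials in $(\ell,Q)$. Let $\mathcal R$ be the ring of those whose coefficients depend only on $\theta$.

The operator $X'=H_P\partial_\varphi-H_\varphi\partial_P$ reverses parity in $P$, and $X-X'$ preserves it. Since all the $X^k\ell$ are even, $X'X^k\ell=0$ for every $k$. For $k=0$, this reads $\alpha P(h_\varphi\ell-\kappa_\varphi Q^2)=0$. So $h$ and $\kappa$ depend only on $\theta$, and after reparametrizing $\theta$ we may assume $\kappa\in\{0,1,-1\}$.

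Now $X'$ annihilates $\ell$, $Q$ and $\theta$, while $X'\varphi=h\alpha P$. Therefore $X^k\ell\in\mathcal R$ for all $k$.

Set $\rho=\alpha_\theta/\alpha$ and $\nu=\gamma_\theta-\rho\gamma$, so that $\ell_\theta=\rho\ell+\nu Q^2$. We have
$$X\theta=(h\gamma-\kappa)Q,\qquad XQ=-\tfrac12(h'\ell+h\ell_\theta),\qquad X\ell=-Q(\lambda\ell+\mu Q^2),$$
where $\lambda=\kappa\rho+h'\gamma$ and $\mu=\kappa\nu$. Thus $\lambda$ and $\mu$ depend only on $\theta$. Modulo $\mathcal R$,
$$0\equiv -X^2\ell\equiv(\lambda\ell+3\mu Q^2)\,XQ+(\lambda'\ell+\mu'Q^2)\,Q\,X\theta. \tag{2.7}$$

• Suppose that $\kappa=0$. Then $h'\neq0$, so $\lambda\neq0$ and $\gamma=\lambda/h'$ depends only on $\theta$. By (2.7), $\ell_\theta\in\mathcal R$, so $\rho$ also depends only on $\theta$. The same conclusion holds if $\kappa=\pm1$ and $\gamma_\varphi\equiv0$, because $\rho=\kappa(\lambda-h'\gamma)$.

In both cases, reparametrizing $\varphi$ makes $\alpha$ independent of $\varphi$. Then $\partial_\varphi$ is a Killing field of the round metric, hence the restriction of a rotation field. This field preserves $g$ and is an eigenvector of $g$ on an open set, hence everywhere by analyticity. So $g$ is a metric of revolution, as claimed.

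• It remains to treat $\kappa=\pm1$ with $\gamma_\varphi\neq0$. Here $\ell_\theta\equiv-\kappa h'\gamma\ell$, and (2.7) becomes
$$h\gamma\,\Big[\tfrac\kappa2h'\ell(\lambda\ell+3\mu Q^2)+Q^2(\lambda'\ell+\mu'Q^2)\Big]\in\mathcal R .$$
The bracket lies in $\mathcal R$, so it must vanish:
$$h'\lambda=0,\qquad \lambda'+\tfrac32\kappa h'\mu=0,\qquad\mu'=0.$$
We claim that $\lambda=\mu=0$. This is immediate if $h'\not\equiv0$.

If $h'\equiv0$, then $\rho$ and $\nu$ are constants, and we may reparametrize $\varphi$ so that $\alpha=e^{\rho\theta}$. The round metric $\mathrm d\varphi^2/\alpha+\mathrm d\theta^2/\gamma$ has curvature $1$, which reads
$$\Big(1-\frac{\rho\nu}4\Big)\gamma^2=\alpha\Big(\frac12\gamma\gamma_{\varphi\varphi}-\frac34\gamma_\varphi^2\Big). \tag{2.8}$$
If $\rho\neq0$, then $\gamma=f(\varphi)\alpha-\nu/\rho$ with $f'\neq0$, and (2.8) is a polynomial identity in $\alpha$. For $\nu=0$, its quadratic coefficient gives $f=0$. For $\nu\neq0$, its constant, quadratic and cubic coefficients give in turn $\rho\nu=4$, $f''=0$ and $f'=0$. Both outcomes are impossible, so $\rho=0$. Then $\gamma=f(\varphi)+\nu\theta$, and the coefficient of $\theta^2$ in (2.8) gives $\nu=0$. The claim follows.

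Thus $X\ell=0$ over an open set, hence everywhere. So $H$ is conserved by the round geodesic flow, and is a function of $L=z\times m$. This function is a positive quadratic form on each plane $z^\perp$. It therefore satisfies the parallelogram law and is a positive quadratic form on $\mathbb R^3$. So $g$ is a top metric. $\square$

The last step is to recover the concavity condition.

**Proposition 2.7.** *If $g$ is not a top metric, it is a $p$-admissible metric of revolution.*

*Proof.* • By analyticity, a local field of principal reflections that is compatible on a set of positive measure is compatible on an open set. Propositions 2.5 and 2.6 thus show that $g$ is a metric of revolution. Its principal lines are tangent to the parallels and the meridians.

No rotation field is tangent to the meridians on an open set. By Proposition 2.6, the reflection reversing the meridian direction is therefore compatible only on a null set. So, for almost every $o$, the twins of Proposition 2.5 are symmetric about the meridian plane through $o$.

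Fix a meridian plane $\Pi$, and let $\bar z$ be the orthogonal projection of $z$ onto $\Pi$. The definition of twins, rotation invariance and continuity give
$$R_o(\bar z)=d(o,z)^p\qquad\text{for all }o\in S\cap\Pi\text{ and }z\in S. \tag{2.9}$$
The projection is a chart on each component of $S\setminus\Pi$, and $R_o$ is convex. Hence $d(o,\cdot)^2$ has a smooth local minorant touching it at each point of $S\setminus\Pi$. At a cut point of $o$, the second difference quotients of $d(o,\cdot)^2$ are unbounded below [8, Proposition 2.5]. So $o$ has no cut point outside $\Pi$.

• Let $\xi\in\Pi\setminus\{0\}$ and $z\in S\setminus\Pi$. Followed backwards, the trajectory through $(z,\xi^z)$ meets $\Pi$. Indeed, by Clairaut's integral, either it follows a meridian to a pole, or its longitude changes at a rate bounded away from zero.

Parametrize it so that $z(0)=o\in\Pi$, $z(T)=z$, and $z(t)\notin\Pi$ for $0<t<T+\varepsilon$. It is minimizing on this interval. Let $s$ be its speed, and let $\xi_t\in\Pi$ be defined by $\xi_t^{z(t)}=m(t)$, so that $\xi_T=\xi$. By (2.9), the function $\phi_t=R_o/(pt^{p-1})$ on $B\cap\Pi$ is differentiable at $\bar z(t)$, with gradient $\xi_t$.

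For $0<\tau<\varepsilon$, subadditivity and the convexity of $r\mapsto r^p$ give
$$\phi_{T+\tau}(y')-\phi_T(y)\leq\frac{d_{*p}(y,y')^p}{p\tau^{p-1}},\qquad y,y'\in B\cap\Pi.$$
Plans symmetric about $\Pi$ show that $d_{*p}(\bar a,\bar b)\leq d(a,b)$ for $a,b\in S$. Hence equality holds above at $(\bar z(T),\bar z(T+\tau))$. The right-hand side is convex, so it dominates the tangent affine function of the left-hand side at that point:
$$\frac{\tau s^p}p+\xi_{T+\tau}\cdot\big(y'-z(T+\tau)\big)-\xi\cdot(y-z)\leq\frac{d_{*p}(y,y')^p}{p\tau^{p-1}}.$$
Take for $y$ and $y'$ the projections of $a\in S$ and $\exp_a(\tau v)$. Dividing by $\tau$ and letting $\tau\to0$ gives
$$\dot\xi_T\cdot(a-z)+\xi\cdot v-\frac{|v|_g^p}p\leq\frac{s^p}q.$$
Maximizing over $v\in T_aS$, we obtain
$$|\nabla\xi|^q(a)\leq|\nabla\xi|^q(z)-q\,\dot\xi_T\cdot(\bar a-\bar z).$$
So $F(\cdot,\xi)^q$ has a touching affine majorant at every point of the open disc in $\Pi$. It is continuous and constant in the direction normal to $\Pi$, hence concave on $B$. $\square$

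### 2.3. The case $p=1$ and conclusion

The next proposition holds in every dimension. It is close to Rieffel's characterization of the metrics induced by norms [14, Section 9].

**Proposition 2.8.** *If $d_{*1}$ is subadditive on $\mathfrak S_n$, then $d_{*1}(x,y)=\|x-y\|$ for some norm on traceless Hermitian matrices.*

*Proof.* As observed in [6], joint convexity and subadditivity make segments constant-speed geodesics. For $x$ in the relative interior, $N_x(v)=d_{*1}(x,x+tv)/t$ is therefore independent of $t>0$, as long as $x+tv\in\mathfrak S_n$.

Any other interior point can be written $x'=\varepsilon x+(1-\varepsilon)x''$ with $\varepsilon>0$ and $x''\in\mathfrak S_n$. Convexity gives
$$d_{*1}(x',x'+\varepsilon tv)\leq\varepsilon\, d_{*1}(x,x+tv),$$
that is, $N_{x'}\leq N_x$. By symmetry, $N_x$ does not depend on $x$. It is a norm because $d_{*1}$ is a distance, and the formula extends to the boundary by continuity. $\square$

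*Proof of Theorem 1.4.* Sufficiency and the identity $d_{*p}=\delta_F$ follow from Propositions 2.1 and 2.2. Necessity for $p>1$ follows from Propositions 2.3 and 2.7.

Suppose that $d_{*1}$ is subadditive. By Proposition 2.8, $d$ is the restriction of a norm on $\mathbb R^3$. This norm agrees with $|\cdot|_g$ on each tangent plane, so it satisfies the parallelogram law and is strictly convex. A $d$-midpoint of two distinct points of $S$ would then be their affine midpoint, which is not on $S$. This contradicts $d$ being geodesic. $\square$

## 3. Faces of norm balls and proof of Theorem 1.5

Assume that $d_{*1}$ is subadditive on $\mathfrak S_3$, and let $\|\cdot\|$ be the norm of Proposition 2.8. For a traceless Hermitian $w\neq0$, let $K_w$ be the closed cone over the smallest face of the unit ball containing $w/\|w\|$. Then $w$ lies in the relative interior of $K_w$. If $w=\sum w_j$ and $\|w\|=\sum\|w_j\|$, every $w_j$ belongs to $K_w$.

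Plans starting from a pure state force these cones to contain many singular matrices.

**Proposition 3.1.** *Let $w$ be invertible, and let $k$ be a unit vector with $\langle k,wk\rangle=0$. Then $K_w$ contains a matrix $w'$ of rank two with $w'k=0$.*

*Proof.* Replacing $w$ by $-w$ if necessary, assume that $w$ has exactly one positive eigenvalue. Set $\psi=wk/|wk|$ and complete $(\psi,k)$ to an orthonormal basis $(\psi,k,e)$. On $\psi^\perp$, the form $w$ is negative semidefinite with kernel $\mathbb Ck$.

Choose $k_i\to k$ with $\langle k_i,wk_i\rangle>0$, and set $\psi_i=wk_i/|wk_i|$. The form $w$ is negative definite on $\psi_i^\perp$. By a Schur complement, $P_{\psi_i}-t_iw$ is a state for small $t_i>0$. An optimal plan from $P_{\psi_i}$ to this state gives
$$w=\sum_{j=1}^{17}w_{ij},\qquad\sum_j\|w_{ij}\|=\|w\|,\qquad w_{ij}=c_{ij}(P_{\psi_i}-P_{\phi_{ij}}),\quad c_{ij}\geq0.$$
Along a subsequence we obtain $w=\sum w_j$, where each $w_j\in K_w$ is singular and negative semidefinite on $\psi^\perp$.

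Since $\langle k,wk\rangle=0$, every $\langle k,w_jk\rangle$ vanishes, and hence so does every $\langle e,w_jk\rangle$. Some $j$ has $\langle e,w_je\rangle<0$. For this $j$,
$$0=\det w_j=-|\langle\psi,w_jk\rangle|^2\,\langle e,w_je\rangle ,$$
so $w_jk=0$. A nonzero traceless singular Hermitian matrix of size three has rank two. $\square$

*Proof of Theorem 1.5.* • For $n=2$, necessity is Proposition 2.8. Conversely, let $d$ come from a norm. Then $d_{*1}(x,y)\geq\|x-y\|$ by convexity. Decomposing $x$ and $y$ on the two ends of the chord through them, and moving only the difference of the weights, gives equality.

• Let $n\geq3$ and suppose that $d_{*1}$ is subadditive. Plans between states supported on a subspace only involve pure states of that subspace, so we may take $n=3$.

Choose an invertible $w$, with $\|w\|=1$, for which $\dim K_w$ is minimal. The relative boundary of $K_w$ then consists of singular matrices. Let $V$ be the span of $K_w$.

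Let $k$ and $w'$ be as in Proposition 3.1, with $\|w'\|=1$. The differential of $\det$ at $w'$ is $v\mapsto c\langle k,vk\rangle$ for some $c\neq0$. Hence the polynomial $s\mapsto\det(w'+s(w-w'))$ has a double root at $0$. It has degree at most three and is nonzero at $1$.

The line through $w'$ and $w$ meets the face in a segment $s_0\leq s\leq s_1$, with $s_0\leq0$ and $s_1>1$. Both ends are roots. Counting roots gives $s_0=0$, so $w'$ lies on the relative boundary of $K_w$.

Let $v\in V$, and choose $C>0$ with $Cw\pm v\in K_w$. For $\varepsilon>0$, the matrix $w'+\varepsilon v+C\varepsilon w$ belongs to $K_w$. The matrix $w'+\varepsilon v-2C\varepsilon w$ does not: otherwise $w'-C\varepsilon w\in K_w$, and $w'$ would be relatively interior. Between these two matrices lies a boundary point $w'+\varepsilon v+sw$ with $|s|\leq2C\varepsilon$. Therefore
$$0=\det(w'+\varepsilon v+sw)=c\,\varepsilon\langle k,vk\rangle+O(\varepsilon^2),$$
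and $\langle k,vk\rangle=0$.

So every $v\in V$ vanishes on the whole null cone of $w$. Up to sign, choose a basis in which the form $w$ is $\mathrm{diag}(1,-1,-1)$. Testing $v$ on the vectors $(1,\pm u)$ with $|u|=1$ shows that $v$ is a multiple of $w$. Thus $V=\mathbb Rw$, although $V$ contains the rank-two matrix $w'$. This is a contradiction. $\square$

## 4. Applications to ground metrics on the qubit

### 4.1. Complexity metrics

Suppose that rotating the Bloch sphere with angular velocity $\omega$ costs $(\omega\cdot A^{-1}\omega)^{1/2}$ per unit time. This describes the general right-invariant Riemannian metric on $SU(2)$ [7, 13]. The least cost of steering one pure state to another is the associated complexity distance. Since $m\cdot(\omega\times z)=\omega\cdot(z\times m)$, it is the distance of the top metric with matrix $A$.

**Corollary 4.1.** *For every such complexity distance, the semi-distance of Beatty and Stilck França is a distance exactly when $p\geq2$. It is then independent of $p$ and given by (1.1) and (1.3). In particular, $D_p$ extends $d$ for $p\geq2$.*

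For $A=4I$, the ground distance is the Fubini–Study distance, and (1.1) becomes $4(|\xi|^2-(x\cdot\xi)^2)$. This is the dual of the Bures metric, in line with the qubit fidelity formulas of [16].

### 4.2. An infinite-dimensional family

Let $b>0$ be analytic on $[-1,1]$, and set
$$|m|_*^2=|m|^2+b(z_3)\,(z\times m)_3^2 .$$
This is a metric of revolution, and it is a top metric only if $b$ is constant. For $\xi=(\xi_1,0,\xi_3)$,
$$F(x,\xi)^2=|\xi|^2-(\xi\cdot x)^2+\xi_1^2\,b(x_3)(1-x_1^2-x_3^2).$$
This is concave whenever $b$ is close enough to a positive constant in the $C^2$ norm. For all such $b$ and all $p\geq2$, $d_{*p}$ is a distance.

### 4.3. Generic failure of the triangle inequality

For $0<\varepsilon<1$, the metric $|m|_*^2=(1+\varepsilon z_1z_2)|m|^2$ belongs to neither family. However small $\varepsilon$ is, its roof $d_{*p}$ violates the triangle inequality for every $p\in[1,\infty)$. This behavior is typical.

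**Corollary 4.2.** *For each $p\in[1,\infty)$, the smooth Riemannian metrics on $S$ with $d_{*p}\neq D_p$ form an open dense set in the $C^\infty$ topology.*

*Proof.* Convergence of metrics implies uniform convergence of $d_{*p}$, so subadditivity is a closed condition. Top metrics and metrics of revolution together form a closed set with empty interior. Real-analytic metrics are dense in its complement, and Theorem 1.4 applies to them. $\square$
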